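# A short proof of the pricing guarantees for carpool rides with schedule displacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the carpool matching problem of Li, Nie and Liu, in which each traveler's only private information is her cost per unit of schedule displacement. They show that the Vickrey-Clarke-Groves (VCG) policy is efficient, individually rational and truthful. They also show that a single-side reward (SSR) policy is efficient, individually rational, free of deficit and immune to overreporting. We derive both incentive results from one inequality with a one-sentence proof, treating drivers and riders together. For VCG, the argument is the classical one of Groves. For SSR, applying the same inequality in both directions replaces the original case analysis. The overreporting result holds if ties between optimal matchings are broken consistently, or if no driver and rider have exactly compatible schedules. An example shows that this proviso, left implicit in the original, cannot be dropped. The inequality also shows that a smaller single-side reward is efficient, individually rational, free of deficit and immune to both over- and underreporting, however ties are broken.

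**Keywords:** carpool matching; schedule displacement; Groves mechanism; single-side reward pricing; budget balance

## 1 Introduction

Two travelers who share a car can seldom both arrive when they wish. A carpool platform must therefore decide who rides with whom, whose schedule gives way, and how that inconvenience is paid for. Since only the traveler knows what the inconvenience costs her, the platform has to ask. It would like its prices to elicit honest answers (incentive compatibility, or IC) and to leave no honest participant worse off (individual rationality, or IR). It would also like to maximize welfare (allocative efficiency, or AE) without a subsidy (weak budget balance, or WBB).

Li et al. [2020] formulate this problem and analyze two policies. Their main result has two parts:

1. The VCG policy is AE, IR and IC (their Propositions 2 and 3).
2. The SSR policy, which gives the VCG reward to just one member of each pair, is AE, IR and WBB, and nobody gains by overreporting (their Propositions 4–6).

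Their incentive proofs follow the consequences of a false bid. They ask whether the bidder gains or loses a match, whether her partner changes, and whether the departure time moves. This takes three lemmas, each with its own appendix, and a further nested case analysis for SSR, for a total of 31 numbered equations. The arguments are written for drivers, with riders left to analogy.

This paper proves both parts from the definitions. The key fact is that *the plan chosen at one bid is still available at any other bid*. Written as an inequality (Lemma 2), it gives IC for VCG. Applied a second time with the two bids exchanged, it shows that a participant who is not displaced stays so when she raises her bid. This is what the SSR result needs.

The statement about overreporting requires a qualification, whichever proof is used. It can fail if some schedules fit exactly and the platform also breaks ties inconsistently (Section 7.2). We prove it in all other cases. The remaining guarantees need no such condition.

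The proof also shows how to protect the single-side policy against underreporting. Changing the benchmark against which rewards are measured gives a policy that is AE, IR, IC and WBB in this model.

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Sections 5 and 6 contain the proofs for the VCG and single-side policies. Section 7 gives two examples, and Section 8 concludes.

## 2 Related studies

Two lines of research bear on this paper. The first seeks truthful ridesharing prices that avoid the deficit of VCG. Zhao et al. [2014] use fixed payments and reserve prices. Schwarzstein and Schouery [2020] design budget-balanced auctions for one driver and several passengers. Iwase et al. [2021] take the value of time as private and obtain IC, IR and WBB in polynomial time, at some loss of efficiency. These models differ from that of Li et al. [2020], whose proof is the only one we know for the SSR policy. The model, the VCG and SSR policies in this setting, and the departure time rule are taken from their paper. So is the argument for budget balance, which is already short.

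The second line is the general theory of mechanism design. Truthfulness of VCG prices goes back to Vickrey [1961], Clarke [1971] and Groves [1973]. Li et al. [2020] regard an extra term in their utility function as a complication for that theory. Once the utility is simplified, the usual Groves argument applies. Our proof for VCG is that argument written out, and we claim no improvement on it. Comparing two bids in both directions is the standard way to establish monotonicity for agents with one private parameter [Myerson, 1981, Archer and Tardos, 2001]. The benchmark in Section 6.2 applies the idea of basing a Groves payment on an agent's worst-off type, as in Krishna and Perry [1998].

Groves' theorem does not settle the result for SSR, which can be manipulated by underreporting and so is not a Groves mechanism. Quoting it would still leave the case analysis of Proposition 5 in Li et al. [2020], with its comparison of every alternative partner and departure time. Our simplification beyond the textbook route is to remove that analysis, using only the inequality already needed for VCG.

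## 3 Problem setting

Let $I$ and $J$ be disjoint finite sets of drivers and riders. We write $i$ for a driver, $j$ for a rider and $k$ for a participant of either kind. Participant $k$ wishes to arrive at time $\tau_k$. Each unit of time by which she is early or late costs her $t_k\ge 0$. She reports this cost by a *bid* $b_k\ge 0$. All other data are known to the platform.

Suppose driver $i$ carries rider $j$. From the driver's departure, it takes time $\theta_{ij}$ to reach the rider's destination and $\eta_{ij}$ to reach the driver's. The rider's own trip lasts $h_j$. The *ideal departure times* of the two, and the *gap* between them, are

$$\delta^d_{ij}=\tau_i-\eta_{ij},\qquad \delta^r_{ij}=\tau_j-\theta_{ij},\qquad g_{ij}=|\delta^d_{ij}-\delta^r_{ij}|.$$

The ideal times are taken to be feasible, that is, nonnegative, as Eq. (11) of Li et al. [2020] presupposes.

**Definition 1** (Plan and valuation)**.** *A plan is a matching of drivers to riders, together with a departure time $\delta_{ij}\ge0$ for each matched pair. For such a pair, set*

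$$c_i=-\alpha\eta_{ij},\qquad c_j=\beta h_j,\qquad \xi_i=|\delta_{ij}-\delta^d_{ij}|,\qquad \xi_j=|\delta_{ij}-\delta^r_{ij}|,$$

*where $\alpha$ and $\beta$ are public rates. For an unmatched participant, set $c_k=\xi_k=0$. We call $\xi_k$ the displacement of $k$. Her reported value for the plan is $v_k=c_k-b_k\xi_k$, and her true value is $c_k-t_k\xi_k$.*

In the notation of Li et al. [2020], $v_i=-p^d_{ij}$ and $v_j=p^r_{ij}$. This choice of signs lets one argument serve both roles.

## 4 Carpool matching problem

The *welfare* of a plan is $\sum_k v_k$. The carpool matching problem is to find a plan of maximum welfare. Let $V$ be that maximum, and let $V_{-k}$ be the maximum over plans that leave $k$ unmatched. Both are attained, by Lemma 1 below. Clearly $V_{-k}\le V$, and $V_{-k}$ does not depend on $b_k$.

A pricing policy specifies a *reward* $\rho_k$ for each participant, equal to zero if she is unmatched. The platform then transfers $\rho_k-v_k$ to her. Thus a driver receives her reported cost plus her reward, and a rider pays her reported value less her reward.

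**Definition 2** (Utility)**.** *The utility of participant $k$ is her true value plus her transfer:*

$$u_k=\rho_k+(b_k-t_k)\,\xi_k. \tag{1}$$

This agrees with Eq. (7) of Li et al. [2020]. Their expression also involves the displacement $\bar\xi_k$ under a truthful bid, but that quantity cancels. For a driver who is paid $q_i$ and a rider who is charged $q_j$, it reads

$$\begin{aligned}
q_i-t_i(\xi_i-\bar\xi_i)-(\alpha\eta_{ij}+t_i\bar\xi_i)&=(c_i-t_i\xi_i)+q_i,\\
(\beta h_j-t_j\bar\xi_j)-t_j(\xi_j-\bar\xi_j)-q_j&=(c_j-t_j\xi_j)-q_j.
\end{aligned}$$

**Definition 3** (Desired properties)**.** *A policy is*

- ***AE*** *if the chosen plan always has welfare $V$;*
- ***IR*** *if rewards are always nonnegative;*
- ***WBB*** *if the platform's profit $\sum_k(v_k-\rho_k)$ is always nonnegative;*
- ***IC*** *if, whatever the others bid, no bid gives a participant more utility than $b_k=t_k$;*
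- ***upward IC*** *if the same holds for bids $b_k>t_k$.*

Upward IC is what Li et al. [2020] call IC under the assumption of overpricing tendency.

## 5 Truthful pricing

We first describe the plan that all policies in this paper use. We then give the key inequality and apply it to VCG.

### 5.1 Optimal departure time

In each matched pair, let the lower bidder *yield*, meaning that the pair departs at her partner's ideal time. If the bids are equal, the rider yields. A participant who yields has displacement $g_{ij}$. Everyone else, matched or not, has displacement zero.

**Lemma 1.** *This rule maximizes $v_i+v_j$ over the departure times of the pair $ij$.*

**Proof:** By the triangle inequality, every departure time satisfies

$$b_i\xi_i+b_j\xi_j\ \ge\ \min(b_i,b_j)(\xi_i+\xi_j)\ \ge\ \min(b_i,b_j)\,g_{ij},$$

and the rule attains this bound. □

The platform therefore selects an *optimal matching*, one of maximum total weight under the weights

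$$a_{ij}=\beta h_j-\alpha\eta_{ij}-\min(b_i,b_j)\,g_{ij},$$

and applies the rule to each pair. The resulting plan has welfare $V$, so every policy below is AE.

### 5.2 VCG policy

Fix a participant $k$ and the bids of all the others. Write $V(b)$, $\xi(b)$ and $u(b)$ for the maximum welfare, her displacement and her utility when she bids $b$.

**Lemma 2.** *For all $b,t\ge0$,*

$$V(b)+(b-t)\,\xi(b)\ \le\ V(t). \tag{2}$$

**Proof:** The left side is the welfare, evaluated at bid $t$, of the plan chosen at bid $b$. □

The VCG policy gives each participant the reward

$$\rho_k^+=V-V_{-k}.$$

This is zero when $k$ is unmatched, because the chosen plan then attains $V_{-k}$.

**Proposition 1.** *The VCG policy is AE, IR and IC, however ties between optimal matchings are broken.*

**Proof:** AE was shown above, and IR follows from $V_{-k}\le V$. If the true cost of $k$ is $t$, then (1) and (2) give

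$$u(b)=V(b)+(b-t)\xi(b)-V_{-k}\ \le\ V(t)-V_{-k}=u(t) \tag{3}$$

for every bid $b$. □

## 6 Single-side reward pricing

### 6.1 SSR policy

The SSR policy [Li et al., 2020, Algorithm 2] gives the reward

$$\rho_k^-=\begin{cases}V-V_{-k}&\text{if $k$ yields,}\\ 0&\text{otherwise.}\end{cases}$$

That algorithm does not say which matching to select when several are optimal. The following assumption excludes the degenerate behavior exhibited in Section 7.2.

**Assumption 1** (Ties)**.** *At least one of the following holds:*

*(i) no gap $g_{ij}$ is zero;*

*(ii) ties are broken consistently: if the matchings selected at two bid profiles are both optimal at both profiles, they are the same matching.*

A platform can meet (ii) on every instance by selecting the first optimal matching in a fixed order.

**Proposition 2.** *The SSR policy is AE and IR. Under Assumption 1, it is also upward IC.*

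**Proof:** AE and IR hold as before. Let $k$ have true cost $t$, and let $b>t$.

If she yields at $t$, then bidding $t$ gives her the same utility as under VCG. Bidding $b$ gives her no more than under VCG, since $\rho_k^-\le\rho_k^+$. By Proposition 1, she does not gain.

Otherwise $\xi(t)=0$ and $u(t)=0$. Applying (2) in both directions gives

$$V(b)+(b-t)\xi(b)\ \le\ V(t)\ =\ V(t)+(t-b)\xi(t)\ \le\ V(b). \tag{4}$$

As $(b-t)\xi(b)\ge0$, equality holds throughout. Hence $\xi(b)=0$, and the plans chosen at $t$ and $b$ are both optimal at both bids. It follows that she does not yield at $b$. Under (i), yielding would make $\xi(b)$ positive. Under (ii), the matching is unchanged, and raising her bid within the same matching cannot make her yield. So $u(b)=0=u(t)$ by (1). □

**Proposition 3.** *The SSR policy is WBB, however ties are broken. Indeed, the platform loses money on no pair.*

**Proof:** Let $k$ be the member of the matched pair $ij$ who yields. Deleting the pair leaves a plan of welfare $V-v_i-v_j$ in which $k$ is unmatched. Therefore

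$$\rho_i^-+\rho_j^-=V-V_{-k}\le v_i+v_j.\qquad\square$$

Propositions 1–3 establish both parts of the result stated in the introduction.

**Remark.** Li et al. [2020] describe SSR in words as rewarding only those who are actually displaced. This differs from their algorithm only when a gap is zero. For that version, Assumption 1 is unnecessary. Split the proof of Proposition 2 according to whether $\xi(t)>0$. The first case is unchanged, and the second ends as soon as (4) gives $\xi(b)=0$. IR and WBB persist because the rewards lie between $0$ and $\rho_k^-$.

### 6.2 Ruling out underreporting

The only property of $V_{-k}$ used in (3) is that it does not depend on $b_k$. A larger benchmark has the same property. Let $V_k^0$ be the maximum welfare over plans with $\xi_k=0$, and define

$$\rho_k^0=V-V_k^0.$$

This rewards a participant for what her flexibility adds to welfare, whereas VCG rewards her for what her presence adds. Computing $V_k^0$ takes one matching problem, in which any pair containing $k$ departs at her ideal time and all other pairs follow Lemma 1.

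**Proposition 4.** *The policy with rewards $\rho_k^0$ is AE, IR, IC and WBB, however ties are broken. For the same bids and chosen plan, its profit is at least that of SSR.*

**Proof:** The welfare of a plan with $\xi_k=0$ does not involve $b_k$. So (3) holds with $V_k^0$ in place of $V_{-k}$, which proves IC.

An unmatched participant has no displacement, so $V_{-k}\le V_k^0\le V$. If $k$ does not yield, the chosen plan has $\xi_k=0$, so $V_k^0=V$. Together these give $0\le\rho_k^0\le\rho_k^-$. This proves IR and the comparison of profits, and WBB follows from Proposition 3. □

There is no conflict with Myerson and Satterthwaite [1983]. Their impossibility theorem concerns a buyer and a seller whose values for the trade itself are private. Here the value of a punctual ride is public, and private information matters only for a participant who is displaced.

## 7 Numerical examples

### 7.1 Comparison of the policies

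The illustrative example of Li et al. [2020] has one driver and two riders. According to their Table 1, the riders bid $1.5$ and $3$, and the gaps are $4$ and $1$. When the driver bids $b$, the weights are

$$a_{11}=9-4\min(b,1.5),\qquad a_{12}=5-\min(b,3).$$

For the driver, $V_{-k}=0$ and $V_k^0=3$. Table 1 lists her utilities, computed from (1).

**Table 1:** The driver's utility under the rewards $(\rho^+,\rho^-,\rho^0)$.

| Bid $b$ | Partner | $V(b)$ | $\xi(b)$ | True cost $t=1.8$ | True cost $t=4$ |
|---|---|---|---|---|---|
| 1 | Rider 1 | 5 | 4 | $(1.8,\ 1.8,\ -1.2)$ | $(-7,\ -7,\ -10)$ |
| 1.8 | Rider 2 | 3.2 | 1 | $(3.2,\ 3.2,\ 0.2)$ | $(1,\ 1,\ -2)$ |
| 4 | Rider 1 | 3 | 0 | $(3,\ 0,\ 0)$ | $(3,\ 0,\ 0)$ |

When $t=1.8$, the truthful bid is best under all three policies. When $t=4$, bidding $1.8$ raises her SSR utility from $0$ to $1$. Thus upward IC cannot be strengthened to IC in Proposition 2. Under $\rho^0$, the same false bid lowers her utility to $-2$.

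At the bid $1.8$, the platform's profits under the three policies are $-0.2$, $0$ and $3$.

### 7.2 Effect of ties

Take one driver and two riders, with $g_{1j}=0$ and $\beta h_j-\alpha\eta_{1j}=1$ for $j=1,2$. Either match has welfare $1$ at all bids. Let the riders bid $1$ and $4$, and let the driver's true cost be $2$. Suppose the platform selects rider 1 when the driver bids $2$, and rider 2 when she bids $3$. Both selections are optimal.

With the truthful bid, the driver does not yield, and her SSR utility is $0$. With the bid $3$, she yields, suffers no displacement and collects $V-V_{-k}=1$. Overreporting is therefore profitable. Assumption 1 cannot be omitted from Proposition 2, and Proposition 5 of Li et al. [2020] must also be read with a condition of this kind.

## 8 Conclusions

The incentive guarantees of the VCG and SSR carpool policies both follow from inequality (2). Used once, it shows that VCG is truthful. Used in both directions, it shows that SSR resists overreporting, provided that ties are broken consistently or no gap is zero. Measuring each reward against the best plan that leaves the participant undisplaced also removes the incentive to underreport, and still produces no deficit.

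The budget results depend on rides being shared by pairs in which one member can always arrive on time. With several riders per vehicle, more than one traveler may have to be displaced. Lemma 2 still holds in that setting, but the proof of Proposition 3 does not carry over. Finding conditions for budget balance there is a natural next question.
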